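# A Short Proof of the Redundancy Bound for Multi-class Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Karger, Oh and Shah on $K$-ary crowdsourcing says that a singular vector algorithm on random regular graphs reaches error $\varepsilon$ with $O((K/q)\log(K/\varepsilon))$ answers per task. Here the labels are uniform and $q$ measures the quality of the crowd. The hard step is an $O(\sqrt\ell)$ bound on the norm of a centered, weighted, random $\ell$-regular graph. We prove this bound from scratch with one coupling, one union bound and one integral. No nets, light and heavy couples, dyadic case analysis or path counting are needed.

We also show that the theorem, as printed, is false for $K\ge3$. Its proof tacitly assumes that merging labels yields an instance of the binary model. Under that assumption, which always holds for $K=2$, we obtain the whole theorem, with the same algorithm and the same dependence on every parameter. We also bound how far the assumption can be relaxed.

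**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; F.2 [Analysis of Algorithms]

**Keywords:** Crowdsourcing, Random Regular Graphs, Spectral Norm, Soft Thresholding

## 1. INTRODUCTION

Our aim is a proof of the redundancy bound of [8] that is short enough to give in full. Three situations illustrate what the bound can and cannot cover.

**Scenario One.** Workers mark messages as spam or legitimate. Each worker has her own rates of false alarms and misses.

**Scenario Two.** Workers sort photographs into $K$ species. A worker recognizes the species with some personal probability, and otherwise guesses according to her own habits.

**Scenario Three.** Workers grade an injury as mild, moderate or severe. They recognize severe cases, but nobody can tell mild from moderate.

All three fit the stated hypotheses of [8]. The bound holds in the first two, while no algorithm can succeed in the third.

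**Model and problem formulation.** We use the model of Dawid and Skene [3]. The labels $t_1,\dots,t_n\in[K]$ of $n$ tasks are i.i.d. with law $\theta$. Each worker independently draws a stochastic $K\times K$ matrix $\pi$ from a distribution $\mathcal D$, and answers $c'$ on a task of label $c$ with probability $\pi_{cc'}$. Answers are independent given the labels and the matrices. The error of an estimate $\hat t$ is $P_{\rm err}=\frac1n\sum_i\mathbb P(\hat t_i\ne t_i)$.

For a threshold $1\le k<K$, the *side* of label $c$ is $z^k(c)=+1$ if $c>k$, and $-1$ otherwise. For a given worker, let $p_k^\pm$ be the probability that her answer has side $\pm1$, given that the true label has that side. Put
$$a_k=p_k^++p_k^--1,\qquad b_k=p_k^+-p_k^-,\qquad s_k=\sum_c\theta_cz^k(c).$$
The two parameters of [8] are
$$q=\min_k\mathbb E[a_k^2],\qquad \Delta=1-\max_k|s_k|=2\min\{\theta_1,\theta_K\},$$
the second being written $1-|\bar s|$ there. As in [8], we assume that $q,\Delta>0$ and that $a_k\ge0$ almost surely.

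One more quantity separates the third scenario from the others. Let
$$d_k(c)=\sum_{c'}\pi_{cc'}z^k(c')-\big(a_kz^k(c)+b_k\big),\qquad \delta=\max_k\sum_c\theta_c\,\mathbb E[d_k(c)^2].$$
Then $\delta=0$ says that the law of the side of an answer depends on the true label only through its side. In other words, each threshold gives an instance of the binary model. This holds for every $\mathcal D$ when $K=2$. For any $K$, it holds when each worker has a matrix of the form $\alpha I+(1-\alpha)\mathbf 1p^T$, with $\alpha$ and the probability vector $p$ depending on the worker. This includes the spammer-hammer model of [8].

**Prior work.** The proof in [8] reduces the theorem to a spectral norm bound and then follows Kahn and Szemerédi [6], as developed in [4, 9]. That method discretizes the sphere and treats light couples by concentration. It treats heavy couples by a discrepancy property and a dyadic summation with several cases. The paper [8] quotes two of these four steps and omits the proofs of the other two. The method remains a standard tool; see [13] for a recent account. Later analyses of crowdsourcing, such as [15], concern different algorithms.

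There are other routes to related norm bounds. Le, Levina and Vershynin [10] handle independent edges by Grothendieck–Pietsch factorization and an iterated block decomposition. Mohanty and Rajaraman [12] obtain an $O(\sqrt\ell)$ bound with constant probability for unweighted regular graphs. They use Jensen's formula, a nonbacktracking determinant and mixed moment estimates. The polynomial method [2] gives the sharp constant for sums of random permutation matrices.

Our argument is closest to [1] and [10]. Bilu and Linial [1, Lemma 3.3] bound a norm using only sign vectors and the $\ell_1$ norms of the rows, at the cost of a logarithmic factor. From [10] we take the idea of an estimate that is uniform over all $m\times m$ blocks and improves as $m/n$ decreases. We pass to independent edges by a coupling and Jensen's inequality, in the manner of Hoeffding [7, Theorem 4]. A similar coupling, which discards collisions and completes to a permutation, appears in [5]. The overall reduction to a norm bound is that of [8], and the perturbation step is the rank-one case of Wedin's argument [14].

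**Summary of results.** We prove Theorems 2.1 and 2.2 of [8] when $\delta=0$. We show that they fail without a restriction on $\delta$, and we extend them to small positive $\delta$. The simplification comes from differentiating a bilinear form along soft thresholding, as in (7) below. This replaces one argument by a sign vector and makes both arguments sparse, so a single estimate covers all scales. Beyond elementary facts, we quote only the inequalities of Hoeffding and of Dvoretzky–Kiefer–Wolfowitz, and neither enters the norm bound.

## 2. MAIN RESULT

We recall the system of [8] and then state its guarantees.

### 2.1 Task allocation

There are $R$ rounds, each with $n$ new workers and a new graph from the configuration model. Every task and every worker has $\ell$ half-edges, and a uniformly random bijection matches the two sides. Let $Q_{ij}$ be the number of edges between task $i$ and worker $j$. Worker $j$ answers task $i$ if $Q_{ij}>0$, so each task receives at most $\ell R$ answers.

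### 2.2 Inference algorithm

Fix a round and a threshold $k$. Let $A_{ij}$ be the side of the answer of worker $j$ to task $i$, or $0$ if there is none. Let $L=I-\frac1n\mathbf 1\mathbf 1^T$. Compute a leading pair $(u,v)$ of unit singular vectors of $LA$. Negate both if necessary so that the pair is *oriented*, meaning $\sum_{j:v_j\ge0}v_j^2\ge\frac12$. With $\operatorname{sign}(0)=+1$, estimate the side of task $i$ by
$$\operatorname{sign}(u_i)\tag{1}$$
or, if $s_k$ is known, by
$$\operatorname{sign}\Big(u_i+\frac{s_k}{\sqrt{n(1-s_k^2)}}\Big).\tag{2}$$
These are rules (7) and (8) of [8]. The printed form of (8) adds the shift before orienting. We orient first, which is the case analyzed there.

For each task and threshold, take the majority over the $R$ rounds. Output as $\hat t_i$ the least $k$ whose majority is $-1$, or $K$ if there is none.

### 2.3 Performance

Let $C=2^{24}$; we have not optimized constants. Throughout, $\varepsilon\in(0,\frac12)$ and $R\ge8\log(2K/\varepsilon)$.

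**THEOREM 2.1.** *Suppose $\delta=0$ and $\ell\ge C/(q\Delta^3)$. Then rule (1) gives $P_{\rm err}\le\varepsilon$ for all $n\ge N(\varepsilon,\ell,\Delta,q)$.*

**Using the prior.** The shift in (2) saves a factor $\Delta^2$.

**THEOREM 2.2.** *Suppose $\delta=0$ and $\ell\ge C/(q\Delta)$. Then rule (2) gives $P_{\rm err}\le\varepsilon$ for all $n\ge N(\varepsilon,\ell,\Delta,q)$.*

For uniform labels $\Delta=2/K$, so redundancy $O((K/q)\log(K/\varepsilon))$ suffices.

**Why $\delta$ must be restricted.** The statements in [8] do not mention $\delta$. The hypothesis $\delta=0$ enters at equations (9) and (10) there, where the merged problem is treated as binary. Without it, two answers to one task can be dependent given the side of the task, because they share its label. No other proof can close this gap.

**PROPOSITION 2.3.** *Let $K=3$ with uniform labels. For every $q\in(0,\frac14]$ there is a crowd of quality $q$, with $a_k\ge0$ and $\delta=8q/3$, for which every allocation and every estimator has $P_{\rm err}\ge\frac13$.*

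PROOF. With probability $4q$, a worker answers $1,1,3$ on labels $1,2,3$ respectively. Such a worker has $a_1=\frac12$, $a_2=1$, $d_1=(0,-1,1)$ and $d_2=0$. Every other worker always answers $1$, and has $a_k=0$ and $d_k=0$. This gives the stated $q$ and $\delta$.

Changing $t_i$ from $1$ to $2$ changes no answer. Hence any estimator errs with probability at least $\frac12$ given $t_i\in\{1,2\}$, an event of probability $\frac23$. ∎

**General confusion matrices.** A small positive $\delta$ does no harm. From now on, let $\gamma=\Delta$ for rule (1) and $\gamma=1$ for rule (2). Let $\Delta_0=2\min\{\theta_c:\theta_c>0\}$, so that $\Delta_0\le\Delta$.

**THEOREM 2.4.** *Suppose $\max\{\delta,1/\ell\}\le q\Delta_0\gamma^2/C$. Then $P_{\rm err}\le\varepsilon$ for all $n\ge N(\varepsilon,\ell,\Delta,\Delta_0,q)$.*

For uniform labels $\Delta_0=\Delta$, so the redundancy is unchanged. For three uniform labels, Proposition 2.3 shows that the condition on $\delta$ is optimal up to a constant factor.

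## 3. PROOF OF MAIN RESULTS

Sections 3.1 and 3.2 reduce the theorems to the norm bound, which Sections 3.3 and 3.4 prove. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\circ$ for the entrywise product.

### 3.1 Proof of Theorems 2.1 and 2.2

Both theorems assume $\ell\ge C/(q\Delta\gamma^2)$. Let $\bar z^k=\frac1n\sum_iz^k(t_i)$. Call $t$ *typical* if $|\bar z^k-s_k|\le n^{-1/4}$ for all $k$.

The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that the empirical distribution function of $n$ i.i.d. samples satisfies $\mathbb P(\sup|F_n-F|>x)\le2e^{-2nx^2}$. So $t$ is typical except with probability $2e^{-\sqrt n/2}$, which is at most $\varepsilon/2$ for large $n$.

Condition on a typical $t$. For large $n$ we have $1-|\bar z^k|\ge\Delta/2$, so each side of each threshold holds at least $n\Delta/4$ tasks. Here and in Section 3.2, the meaning of "large $n$" and the rate of each $o(1)$ depend only on $\varepsilon,\ell,\Delta,q$.

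**LEMMA 3.1.** *Fix a round and a threshold. With probability $1-o(1)$, the oriented leading pair is unique and at most $n\Delta/32$ sides are estimated wrongly.*

Say that a task *fails* in a round if its side is estimated wrongly or the oriented pair is not unique. For large $n$, the expected number of failures is at most $n\Delta/16$. Since $\delta=0$, swapping two rows on the same side preserves the law of $A$. Tasks on the same side therefore fail with equal probability, and this probability is at most $(n\Delta/16)/(n\Delta/4)=\frac14$.

Given $t$, the rounds are independent, and a wrong majority requires at least $R/2$ failures. By Hoeffding's inequality [7], a sum of $R$ independent indicators exceeds its mean by $xR$ or more with probability at most $e^{-2Rx^2}$. So a given majority is wrong with probability at most $e^{-R/8}$. If all $K-1$ majorities for task $i$ are right, then $\hat t_i=t_i$. Thus $P_{\rm err}\le\varepsilon/2+Ke^{-R/8}\le\varepsilon$. ∎

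### 3.2 Proof of Lemma 3.1

We use the following norm bound, proved in Section 3.3.

**LEMMA 3.2.** *Let $n\ge2$ and $\ell\ge1$, and fix $Y\in[-1,1]^{n\times n}$. With probability at least $1-1/n$, the matrix $M=Q\circ Y-\frac\ell nY$ satisfies $\|M\|\le122\sqrt\ell$.*

**Signal and noise.** Drop the index $k$. Let $z$ be the vector of true sides, and let the vectors $a,b$ list the parameters of the $n$ workers. Imagine that every worker answers every task before the graph is drawn, and let $Y$ record the sides of these answers. Given the workers, $Y$ has independent entries. Since $\delta=0$, its mean is $\bar Y=za^T+\mathbf 1b^T$. Write
$$A-\tfrac\ell n\bar Y=M+(A-Q\circ Y)+\tfrac\ell n(Y-\bar Y).\tag{3}$$
With probability $1-o(1)$, each of the last two terms has norm at most $1$:

- Reveal the edges at a vertex one at a time. Each repeats an earlier neighbor with conditional probability at most $\ell/(n-1)$. So with probability $1-O(\ell^4/n)$, no vertex has two repeats. Then each row and column of $A-Q\circ Y$ has at most one nonzero entry, equal to $\pm1$.
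- Let $Z=Y-\bar Y$. Then $\mathbb E\|Z\|^4\le\mathbb E\operatorname{tr}(ZZ^TZZ^T)=\sum\mathbb E[Z_{ij}Z_{i'j}Z_{i'j'}Z_{ij'}]\le32n^3$, because a term vanishes unless $i=i'$ or $j=j'$. Hence $\mathbb P(\|Z\|>n/\ell)\le32\ell^4/n$.

Multiply (3) by the projection $L$, which annihilates $\mathbf 1$. By Lemma 3.2 and the choice of $\ell$, with probability $1-o(1)$,
$$LA=\tfrac\ell n(Lz)a^T+E,\qquad\|E\|\le124\sqrt\ell\le\tfrac1{32}\ell\gamma\sqrt{q\Delta}.\tag{4}$$
Chebyshev's inequality also gives $\|a\|^2\ge nq/2$ with probability $1-o(1)$. The rest of the proof is deterministic.

**The leading pair.** Let $\rho=\|Lz\|$, so that $\rho^2=n(1-\bar z^2)\ge n\Delta/2$. Put
$$x=Lz/\rho,\qquad y=a/\|a\|,\qquad\sigma=\ell\rho\|a\|/n,\qquad\eta=\|E\|/\sigma.$$
Then $LA=\sigma xy^T+E$, and (4) gives
$$\rho^2\eta^2\le n\Delta\gamma^2/512,\qquad\text{hence}\quad\eta\le\tfrac1{16}.\tag{5}$$

Let $(u,v)$ be any leading pair. Its singular value satisfies $\sigma_1\ge x^TLAy\ge(1-\eta)\sigma$. Since $\sigma_1u=\sigma(y^Tv)x+Ev$, the component of $u$ orthogonal to $x$ has length at most $\eta/(1-\eta)$. The same holds for $v$ and $y$. Moreover,
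$$\sigma(x^Tu)(y^Tv)=\sigma_1-u^TEv\ge(1-2\eta)\sigma>0.$$
In particular no leading $u$ is orthogonal to $x$, so $\sigma_1$ is simple.

Choose the sign of the pair so that both inner products are positive. Then $\|u-x\|$ and $\|v-y\|$ are at most $\sqrt2\,\eta/(1-\eta)\le2\eta$. As $y\ge0$, the squares of the negative entries of $v$ sum to at most $4\eta^2<\frac12$. So this is the unique oriented pair.

**Rounding.** Let $\hat z=\rho u+\bar z\mathbf 1$. Since $z=\rho x+\bar z\mathbf 1$, we have $\|\hat z-z\|\le2\rho\eta$. Rule (1) compares $\hat z_i$ with the cutoff $\bar z$. Rule (2) compares it with
$$\bar z-s\sqrt{(1-\bar z^2)/(1-s^2)}=o(1).$$
For large $n$, the cutoff has absolute value at most $1-\gamma/2$ in both cases. A wrong estimate therefore forces $|\hat z_i-z_i|\ge\gamma/2$. By (5), there are at most $16\rho^2\eta^2/\gamma^2\le n\Delta/32$ such indices. ∎

### 3.3 Proof of Lemma 3.2

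Every row and column of $M$ has $\ell_1$ norm at most $2\ell$. The only other fact we need is the following, proved in Section 3.4.

**LEMMA 3.3.** *With probability at least $1-\frac1{2n}$, the following holds for all $0\le m\le n$. If $x\in[-1,1]^n$ and $w\in\{-1,0,1\}^n$ each have at most $m$ nonzero entries, then*
$$x^TMw\le6\ell\sqrt{m/n}\,\|x\|^2+24m.\tag{6}$$

The configuration model treats its two sides alike. So with probability at least $1-1/n$, (6) holds for both $M$ and $M^T$. Assume this, and take any $x,y$ with $\|x\|^2=\|y\|^2=n$.

For $\tau\ge0$, let $x^\tau$ be the soft-thresholded vector with entries $\operatorname{sgn}(x_i)(|x_i|-\tau)_+$, where $\operatorname{sgn}(0)=0$. Define $y^\tau$ likewise. The path $x^\tau$ is continuous and piecewise linear, runs from $x$ to $0$, and has derivative $-\operatorname{sgn}(x^\tau)$. The product rule gives
$$x^TMy=\int_0^\infty(x^\tau)^TM\operatorname{sgn}(y^\tau)\,d\tau+\int_0^\infty(y^\tau)^TM^T\operatorname{sgn}(x^\tau)\,d\tau.\tag{7}$$

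Let $m(\tau)$ be the larger of the support sizes of $x^\tau$ and $y^\tau$, and let $\omega=\max\{1,\tau\}$. Then
$$m(\tau)\le\frac n{\omega^2},\qquad\int_0^\infty m(\tau)\,\omega\,d\tau\le n+\frac{\|x\|^2+\|y\|^2}2=2n.$$

Clip the entries of $x^\tau$ to $[-h,h]$, where $h=\sqrt\ell\,\omega$. Apply (6) to the clipped vector divided by $h$. The part removed by clipping has $i$-th entry at most $(|x_i|-\sqrt\ell\,\tau)_+$ in absolute value, and for this part we use the row bound $2\ell$. Together,
$$(x^\tau)^TM\operatorname{sgn}(y^\tau)\le\frac{6n\sqrt\ell}{\omega^2}+24\sqrt\ell\,m(\tau)\,\omega+2\ell\sum_i\big(|x_i|-\sqrt\ell\,\tau\big)_+.$$
The three terms integrate to at most $12n\sqrt\ell$, $48n\sqrt\ell$ and $n\sqrt\ell$. The second integral in (7) obeys the same bound. Hence $x^TMy\le122\,n\sqrt\ell$. ∎

### 3.4 Proof of Lemma 3.3

**Passing to independent edges.** Each side has $\nu=n\ell$ half-edges. Any map $\phi$ from task half-edges to worker half-edges defines edge counts $Q(\phi)$ and a matrix $M(\phi)=Q(\phi)\circ Y-\frac\ell nY$.

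Let $\phi$ be a uniformly random map, so that its values are independent. For each point of its image, retain one preimage chosen uniformly. Let $\psi$ agree with $\phi$ on the retained points, and complete it uniformly to a bijection.

This construction is invariant under renumbering the half-edges of either side. Hence $\psi$ is uniform, and we may take $M=M(\psi)$. For the same reason, $\mathbb P(\phi(e)=f\mid\psi)$ depends only on whether $\psi(e)=f$. So for some constant $\beta$,
$$\mathbb P(\phi(e)=f\mid\psi)=\beta\,\mathbb I\{\psi(e)=f\}+(1-\beta)/\nu.$$

Now $\phi(e)=\psi(e)$ exactly when $e$ is retained. The probability of this is the expected fraction of points in the image, namely $1-(1-1/\nu)^\nu$. It follows that $\beta=1-(1-1/\nu)^{\nu-1}\ge\frac12$.

Summing over half-edges gives $\mathbb E[M(\phi)\mid\psi]=\beta M$. By Jensen's inequality, every convex function $F$ with its minimum at $0$ satisfies
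$$\mathbb EF(M/2)\le\mathbb EF(\beta M)\le\mathbb EF(M(\phi)).\tag{8}$$

**One row.** The case $m=0$ is trivial. Fix $m\ge1$ and $w$ as in the lemma, and put
$$\lambda=1+\tfrac12\log\frac nm,\qquad\alpha=3\ell\sqrt{\frac mn},\qquad H(g)=\max_{|\xi|\le1}\,(\xi g-\alpha\xi^2).$$
The function $H$ is a Huber loss. It is even, convex and unbounded, with minimum $H(0)=0$.

The entries $g_i$ of $M(\phi)w$ are independent. Each is a sum of $\ell$ independent copies of $X-\mathbb EX$, where $X=Y_{ij}w_j$ with $j$ uniform. Here $|X|\le1$ and $\mathbb EX^2\le m/n$. For $|\xi|\le1$, the exponential series gives $e^{\lambda\xi X}\le1+\lambda\xi X+e^\lambda\xi^2X^2$. Therefore
$$\mathbb Ee^{\lambda\xi g_i}\le\exp\big(\ell e^\lambda\xi^2m/n\big)\le e^{\lambda\alpha\xi^2}.$$

Given $r>0$, choose $g>0$ with $H(g)=r$, and let $\xi>0$ attain the maximum defining $H(g)$. By Markov's inequality,
$$\mathbb P(H(g_i)>r)\le\mathbb P(|g_i|>g)\le2e^{-\lambda(\xi g-\alpha\xi^2)}=2e^{-\lambda r}.$$
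Integrating this tail gives $\mathbb Ee^{\lambda H(g_i)/2}\le1+\int_1^\infty2\zeta^{-2}d\zeta=3$.

**The union bound.** Let $S$ be a set of $m$ rows. Apply (8) to $F(B)=\exp\big(\frac\lambda2\sum_{i\in S}H((Bw)_i)\big)$. Independence gives $\mathbb EF(M/2)\le3^m$. So the inequality
$$\sum_{i\in S}H\big(\tfrac12(Mw)_i\big)\le12m\tag{9}$$
fails with probability at most $3^me^{-6\lambda m}=3^me^{-6m}(m/n)^{3m}$.

There are at most $3^m\binom nm^2\le3^m(en/m)^{2m}$ pairs $(S,w)$. The probability that (9) fails for some $m$, $S$ and $w$ is therefore at most
$$\sum_{m=1}^n\Big(\frac{9m}{e^4n}\Big)^m\le\frac1n\sum_{m\ge1}m4^{-m}<\frac1{2n}.$$

Finally, given $x$, choose $S$ to contain its support. The definition of $H$ gives $x_ig\le\alpha x_i^2+H(g)$ for every $g$. Take $g=\frac12(Mw)_i$ and sum over $i\in S$. By (9), $\frac12x^TMw\le\alpha\|x\|^2+12m$, which is (6). ∎

### 3.5 Proof of Theorem 2.4

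Let $\kappa=q\Delta_0\gamma^2/C$. For typical $t$ and large $n$, each label of positive prior $\theta_c$ has frequency between $\theta_c/2$ and $2\theta_c$. The hypothesis $\delta=0$ was used twice above, and we adjust each use.

First, $\bar Y$ gains an extra term $D$, where $D_{ij}$ is the value of $d_k(t_i)$ for worker $j$. The quantity $n^{-2}\sum_{ij}D_{ij}^2$ is an average over the workers of i.i.d. variables in $[0,4]$ with mean at most $2\delta$. By Chebyshev's inequality, it is at most $2\delta+1/\ell\le3\kappa$ with probability $1-o(1)$. Then $\|D\|\le n\sqrt{3\kappa}$, and the bound in (4) becomes
$$\|E\|\le124\sqrt\ell+\ell\sqrt{3\kappa}\le128\,\ell\sqrt\kappa=\tfrac1{32}\ell\gamma\sqrt{q\Delta_0}.$$
The rest of Section 3.2 now proves Lemma 3.1 with $n\Delta_0/32$ in place of $n\Delta/32$.

Second, in Section 3.1 we swap only rows with the same label, which preserves the law of $A$ for every $\mathcal D$. Each label that occurs has at least $n\Delta_0/4$ tasks. So each task again fails with probability at most $\frac14$, and the proof ends as before. ∎

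## 4. CONCLUSIONS

The redundancy bound of Karger, Oh and Shah follows from one estimate for sparse sign vectors, integrated along soft thresholding. The resulting norm bound holds for all degrees and all bounded weights, so it may be useful elsewhere in place of the Kahn–Szemerédi argument.

For $K\ge3$, the parameter $q$ alone does not determine whether the labels can be recovered, and the printed theorem needs an additional hypothesis such as the one used here. Identifiable crowds with large $\delta$ lie outside our results. We have also not treated the separate extension to adversarial workers in [8, Theorem 2.3].
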